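\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\V}{\mathbb V}
\newcommand{\Hs}{\mathsf H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rc}{\mathcal R}
\newcommand{\bb}{\mathbf b}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Perceived Correlations Determine The Game]{Perceived Correlations Determine A Mean Field Game of Portfolio Trading With A Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lehalle and Mouzouni showed that a crowd of optimal portfolio traders distorts the intraday covariances of returns. We prove that this distortion determines the game when impact is linear, execution costs are quadratic and orders must be completed by the close. The investors have different risk aversions, no order or trade is observed, and the law of the orders is unknown. Suppose that the closing flow has a nonsingular covariance and that some investors are risk averse. Then the covariance matrices of returns, over the windows contained in any fixed interval of the day, determine the fundamental covariance, the permanent and temporary impact matrices and the distribution of risk aversion, up to the unit in which shares are counted. The proof rests on an exact reflection identity at the close. Under a priori bounds we then find the minimax rates of calibration from $N$ days of $M$ bins. With $n=\min\{M,\log N/\log\log N\}$, the distribution of risk aversion is learned at rate $1/n$, and the response of prices to an outside order at rate $e^{-\Theta(n)}$. The three matrices are learned at rate $N^{-1/2+o(1)}$ once $M\ge\log N$. With lead-lag covariances and further hypotheses, identification extends to a common finite terminal penalty. It can fail as soon as two different penalties coexist.
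\end{abstract}

\maketitle

\section{Introduction}

The theory of optimal liquidation \cite{AC} takes as given a covariance matrix and a set of market impact coefficients. Cardaliaguet and Lehalle \cite{CL} placed the trader inside a Mean Field Game (MFG), which adds one more input: the distribution of the preferences of all the other traders. The equilibria of such games have since been computed under liquidation constraints \cite{FGHP}, with transient impact \cite{NV}, and with heterogeneous forecast horizons \cite{LR}. These works go from the parameters to the prices.

Lehalle and Mouzouni \cite{LM} extended the game to portfolios and linked it to data. When the orders change randomly from day to day, the covariance of intraday returns is the sum of a fundamental part and of an excess created by the crowd. They used this formula to calibrate a toy version of the game. In that calibration all investors are identical, the permanent impact comes from a regression on signed volumes, and the fundamental covariance is set to a fixed fraction of the observed one. This leaves open what the perceived covariances really reveal. The difficulty is that the orders are hidden. A given pattern may come from the impact coefficients, from the preferences of the crowd, or from the way orders are correlated across assets and across investors. The same ambiguity is central to the debate on cross-impact \cite{BMEB,CC}.

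Existing identification results use more than prices. Cont and Wagalath \cite{CW} recover the volumes of fire sales from realized covariances, given the market depths. The nonparametric estimators of self- and cross-impact of Hey, Neuman and Tuschmann \cite{HNT} take metaorders or order flows as data. In inverse problems for MFG, one observes the population and its strategies \cite{DLOY}, the value function for a family of prescribed initial distributions \cite{LMZ}, or mean field trajectories \cite{LL}. We know of no earlier result that recovers the impact matrices and a heterogeneous population from prices alone.

In this paper we prove such a result for the quadratic game of \cite{LM}, when all orders must be completed by the close. The drift of the price is a mixture of exponentials, some decaying from the open and some growing into the close. The deadline ties the two families together through an identity \emph{in which the orders do not appear} (Theorem \ref{thm:reflection}). From it we deduce our main result, Theorem \ref{thm:main}. Assume that the closing flow has a nonsingular covariance and that the crowd is not entirely risk neutral. Then the covariance matrices of returns, over the windows contained in an arbitrarily short interval, determine the fundamental covariance, both impact matrices and the whole distribution of risk aversion, up to one unavoidable scale factor. The orders have an arbitrary square integrable law, the impact need not be small, and risk aversion need not be bounded. In particular, within this model, prices distinguish true cross-impact from hedging and from correlated orders. Even when each investor has her own risk matrix and her own costs, the same data determine how prices respond to an additional announced order.

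Next we ask how much of this survives sampling. On a fixed grid of bins, and with no bound on the orders, a crowd with infinitely many risk aversions can produce any excess covariance (Proposition \ref{prop:any}). Under a priori bounds, Theorem \ref{thm:minimax} gives upper and lower minimax bounds in the number of days and the number of bins. They separate three levels of difficulty: a nearly parametric rate for the matrices, a logarithmic rate for the distribution of risk aversion, and an intermediate rate for the response to an order. We also treat the finite terminal penalties of \cite{LM}. A common penalty is identified along with the rest of the game, from lead-lag covariances and under stronger hypotheses (Theorem \ref{thm:soft}). Two different penalties can hide the permanent impact completely (Proposition \ref{prop:counter}).

Several ideas are borrowed. Reading a spectral function from the ratio of an even part to an odd part is classical for strings and Hermite--Biehler functions \cite{dB,KN}. Balancing the degree of an interpolant against the noise is the method of stable extrapolation \cite{DT}. Moment matching is a standard route to rates for mixing distributions \cite{KV,WY}. Our results are theoretical, and we do not test them on market data.

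Section \ref{sec:game} sets up the game and proves the reflection identity. Section \ref{sec:returns} treats identification, finite penalties and calibration, in this order.

\section{Portfolio Trading With A Deadline}\label{sec:game}

\subsection{The Mean Field Game Model}
There are $d$ assets and a trading day $[0,T]$. The prices follow
\begin{equation}\label{eq:price}
\dd{\bf S}_t=\dd{\bf W}_t+\A\bmu_t\dd t ,
\end{equation}
where ${\bf W}$ is a Brownian motion with covariance $\Sigma$, and $\bmu$ is the average trading speed. The matrices $\Sigma$ and $\A$ are symmetric positive definite. The off-diagonal entries of $\A$ represent true cross-impact.

The type $a$ of an investor belongs to a standard probability space $(\mathcal D,m)$. Given $\bmu$ and her initial position, she minimizes
\begin{equation}\label{eq:cost}
\int_0^T\Big(\frac14\dot{\bf q}_t\cdot(\V^a)^{-1}\dot{\bf q}_t+\frac12{\bf q}_t\cdot R^a{\bf q}_t-{\bf q}_t\cdot\A\bmu_t\Big)\dd t
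\quad\text{subject to }{\bf q}_T=0 .
\end{equation}
The liquidity matrices $\V^a$ are symmetric, with eigenvalues in a compact subset of $(0,\infty)$. The risk matrices $R^a$ are symmetric and nonnegative, and need not be bounded. Both are measurable in $a$. We call the game \emph{standard} if
\[
\V^a=\V,\qquad R^a=\gamma^a\Sigma,\qquad \gamma^a\ge0 .
\]
A standard game with diagonal $\A$ and $\V$ is the quadratic game of \cite{LM}, with the terminal penalty replaced by a constraint. Finite penalties are considered in Section \ref{sec:soft}.

The Euler equation of \eqref{eq:cost} is affine. Hence an equilibrium is described by the mean positions ${\bf E}^a$ of the types, which solve
\[
\ddot{\bf E}^a=2\V^a(R^a{\bf E}^a-\A\bmu),\qquad \bmu=\int\dot{\bf E}^a\dd m,\qquad {\bf E}^a(0)=E_0^a,\quad{\bf E}^a(T)=0 .
\]
It is convenient to count time backward from the close, $\tau=T-t$. Let $\Hs=L^2(m;\R^d)$ and
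\[
x(\tau)=\big(-(2\V^a)^{-1/2}{\bf E}^a(T-\tau)\big)_{a},\qquad y(\tau)=\A\bmu_{T-\tau}.
\]
Thus $y$ is the drift of the price. Define $J:\R^d\to\Hs$ by $(Ju)^a=(2\V^a)^{1/2}u$. Let $K$ be the self-adjoint operator of multiplication by $(2\V^a)^{1/2}R^a(2\V^a)^{1/2}$, and let $r=K^{1/2}$. The system becomes
\begin{equation}\label{eq:system}
x''=Kx+Jy,\qquad y=\A J^*x'+f,\qquad x(0)=0,\quad x(T)=\bb ,
\end{equation}
with $f=0$ and $\bb=(-(2\V^a)^{-1/2}E_0^a)_a$. We call $\bb$ the \emph{order profile}. A nonzero $f$ is the direct impact of an outside order whose schedule is known to the crowd. We always assume that
\[
\|\bb\|_*^2:=\|\bb\|^2+\|K^{1/4}\bb\|^2<\infty ,
\]
which means that the orders can be executed at finite total cost. Well-posedness follows from the usual coercivity argument.

\begin{proposition}\label{prop:wp}
For every such $\bb$ and every $f\in L^2(0,T;\R^d)$, there is a unique equilibrium with $y\in L^2(0,T;\R^d)$. It is linear in $(\bb,f)$. The function $X=(x',rx)$ is continuous from $[0,T)$ to $\Hs^2$, and
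\[
\|y\|_{L^2}+\|X(\tau)\|\le C_\tau(\|\bb\|_*+\|f\|_{L^2}),
\]
where $C_\tau$ is locally bounded on $[0,T)$.
\end{proposition}

\begin{proof}
The best response to a drift $y\in L^2$ is
\begin{equation}\label{eq:green}
x(\tau)=\frac{\sinh(r\tau)}{\sinh(rT)}\bb-\int_0^TG_r(\tau,\sigma)Jy(\sigma)\dd\sigma,
\end{equation}
where
\[
G_r(\tau,\sigma)=\frac{\sinh(r(\tau\wedge\sigma))\sinh(r(T-\tau\vee\sigma))}{r\sinh(rT)} .
\]
For real $r\ge0$ we have $|\partial_\tau G_r|\le1$ and $|rG_r|\le1$. The first term of \eqref{eq:green} has energy $\int_0^T(\|x'\|^2+\|rx\|^2)=\langle r\coth(rT)\bb,\bb\rangle\le C\|\bb\|_*^2$. So equilibria are exactly the finite energy solutions of
\begin{equation}\label{eq:weak}
\int_0^T\big(\langle x',\phi'\rangle+\langle rx,r\phi\rangle+\A J^*x'\cdot J^*\phi\big)=-\int_0^Tf\cdot J^*\phi
\end{equation}
with the prescribed boundary values, where $\phi$ has finite energy and vanishes at $0$ and $T$. When $x=\phi$, the third term is an exact derivative and integrates to zero. The Lax--Milgram theorem gives existence, uniqueness and the bound on $y$.

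Finally, $r\cosh(r\tau)/\sinh(rT)$ is bounded in $r\ge0$, locally uniformly in $\tau<T$. The statements about $X$ follow from \eqref{eq:green} by dominated convergence.
\end{proof}

Let $\Rc$ be the map $f\mapsto y$ for $\bb=0$. This \emph{response operator} gives the effect of an outside order on prices, including the reaction of the crowd. It is expressed through the \emph{susceptibility}
\begin{equation}\label{eq:chi}
\chi(\omega)=J^*(K+\omega^2)^{-1}J=\int\Big(R^a+\frac{\omega^2}2(\V^a)^{-1}\Big)^{-1}\dd m,\qquad\omega>0,
\end{equation}
which is symmetric, positive definite and analytic in $\omega$. Indeed, let $\omega_l=l\pi/T$ and $s_l(\tau)=\sqrt{2/T}\sin(\omega_l\tau)$. Expanding the first equation of \eqref{eq:system} in the basis $(s_l)$ gives
\begin{equation}\label{eq:response}
\Rc^{-1}y=y+\sum_{l\ge1}s_l'\;\A\chi(\omega_l)\int_0^Ts_l\,y .
\end{equation}
From now on $f=0$.

\subsection{Reflection At The Close}
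All our identification results with a deadline come from the following identity.

\begin{theorem}\label{thm:reflection}
There is an $\R^d$-valued measure $\nu$ on $\R$, linear in $\bb$, such that for $0\le\tau<T$
\begin{equation}\label{eq:laplace}
y(\tau)=\int e^{\tau\lambda}\nu(\dd\lambda),\qquad\int e^{\tau\lambda}|\nu|(\dd\lambda)\le C_\tau\|\bb\|_* .
\end{equation}
Put
\[
\xi_\omega=\int\frac{\lambda}{\lambda^2+\omega^2}\,\nu(\dd\lambda),\qquad\zeta_\omega=\int\frac{\omega^2}{\lambda^2+\omega^2}\,\nu(\dd\lambda).
\]
Then, whatever the order profile,
\begin{equation}\label{eq:reflection}
\xi_\omega=\A\chi(\omega)\,\zeta_\omega\qquad\text{for all }\omega>0 .
\end{equation}
\end{theorem}

\begin{proof}
The operator
\[
\Lc=\begin{pmatrix}J\A J^*&r\\ r&0\end{pmatrix}
\]
is self-adjoint on ${\rm dom}(r)^2\subset\Hs^2$. By \eqref{eq:weak}, $\frac{\rm d}{{\rm d}\tau}\langle X,Z\rangle=\langle X,\Lc Z\rangle$ for every $Z$ in this domain. Let $\mathsf P$ be the spectral measure of $\Lc$. For a bounded Borel set $B$, we get $\mathsf P(B)X(\tau)=e^{\tau\Lc}\mathsf P(B)X(0)$. Letting $B$ increase to $\R$ shows that $X(0)$ lies in the domain of $e^{\tau\Lc}$ and that $X(\tau)=e^{\tau\Lc}X(0)$.

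Let $\nu(B)$ be the image under $\A J^*$ of the first component of $\mathsf P(B)X(0)$. The representation of $y$ follows. The Cauchy--Schwarz inequality bounds the total variation of $e^{\tau\lambda}\nu(\dd\lambda)$ by $C\|X(\tau)\|$, which proves \eqref{eq:laplace}.

The deadline means that $X(0)=(w,0)$, with $w=x'(0)$ real. Let $(v_1,v_2)=(\Lc-i\omega)^{-1}(w,0)$ and
\[
z=\A J^*v_1=\int\frac{\nu(\dd\lambda)}{\lambda-i\omega}=\xi_\omega+\frac i\omega\zeta_\omega .
\]
The second row of the resolvent equation gives $v_2=-i\,rv_1/\omega$. The first row then reads $Jz-\frac i\omega(K+\omega^2)v_1=w$. Solving for $v_1$ and applying $\A J^*$, we obtain
\[
z=i\omega\,\A J^*(K+\omega^2)^{-1}w-i\omega\,\A\chi(\omega)z .
\]
The term that contains $w$ is purely imaginary. Taking real parts gives \eqref{eq:reflection}.
\end{proof}

\subsection{Bounded Risk Aversions \& Stylized Facts}
The part of $\nu$ on $\lambda>0$ decays from the open, and the part on $\lambda<0$ grows into the close. The orders decide how large these components are, while \eqref{eq:reflection} says that the crowd alone decides how they are balanced. When $K$ is bounded, this can be written in the time domain. We use the notation $y_k=y^{(k)}(0)$ and $(\kappa*y)(\tau)=\int_0^\tau\kappa(\tau-\sigma)y(\sigma)\dd\sigma$.

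\begin{lemma}\label{lem:volterra}
Let $K$ be bounded, and let $x$ solve the first two equations of \eqref{eq:system} with arbitrary $x(0)$ and $x'(0)$. Then $y$ is entire, $|y_k|\le C^{k+1}(\|x(0)\|+\|x'(0)\|)$, and $y$ is the unique solution of
\begin{equation}\label{eq:volterra}
y-\kappa*y=g,
\end{equation}
where
\[
\kappa(\tau)=\A J^*\cosh(\tau r)J,\qquad g(\tau)=\A J^*\big(\cosh(\tau r)x'(0)+r\sinh(\tau r)x(0)\big).
\]
With $\kappa_j=\A J^*K^jJ$ and $g_k=g^{(k)}(0)$, we have
\begin{equation}\label{eq:taylor}
g_k=y_k-\sum_{0\le 2i<k}\kappa_i\,y_{k-1-2i}.
\end{equation}
In a standard game,
\begin{equation}\label{eq:kappa}
\kappa_0=2\A\V,\qquad\kappa_j=m_j\,\kappa_0Q^j,\qquad\text{where }Q=2\Sigma\V,\quad m_j=\int\gamma^j\dd m .
\end{equation}
\end{lemma}

\begin{proof}
The operator $\Lc$ is bounded and $X(\tau)=e^{\tau\Lc}X(0)$, which gives the first two claims. Equation \eqref{eq:volterra} is Duhamel's formula for $x''=Kx+Jy$, multiplied by $\A J^*$. Differentiating it at $0$ gives \eqref{eq:taylor}. Formula \eqref{eq:kappa} follows from the definitions of $J$ and $K$.
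\end{proof}

For bounded $K$, Proposition \ref{prop:wp} and the Cauchy problem show that $w=x'(0)\mapsto\bb$ is an isomorphism of $\Hs$. We may therefore prescribe $w$ instead of $\bb$.

The deadline makes $g$ even. If $\bb$ is random and $U_k=\Cov(y_k,y_0)$, then \eqref{eq:taylor} gives
\begin{equation}\label{eq:recursion}
U_{2j+1}=\sum_{i=0}^j\kappa_i\,U_{2j-2i},\qquad j\ge0 .
\end{equation}
For a standard game with $m_1=1$ and $U_0$ invertible, this yields closed formulas:
\[
\kappa_0=U_1U_0^{-1},\quad\kappa_1=(U_3-\kappa_0U_2)U_0^{-1},\quad2\V=\Sigma^{-1}\kappa_0^{-1}\kappa_1,\quad\A=\kappa_0(2\V)^{-1}.
\]
Both impact matrices can thus be read from $\Sigma$ and from the lead-lag covariances of returns near the close.

\section{What The Dependence Structure of Returns Reveals}\label{sec:returns}

As in \cite{LM}, the orders are drawn afresh every day and are known to the crowd at the open. A \emph{market} is a game together with a law for $\bb$. We assume only that $\bb$ is independent of ${\bf W}$ and that $\E\|\bb\|_*^2<\infty$. The perceived covariance on a window $[s,t]$ is
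\[
C_{[s,t]}=\Cov({\bf S}_t-{\bf S}_s).
\]
It is the limit over many days of the naive estimator of \cite{LM}. We write $\Gamma=\Cov(\int E_0^a\dd m)$ for the covariance of the daily imbalance. When two markets are compared, they share $d$ and $T$, and the second one carries tildes.

Prices cannot reveal the unit in which positions are counted. For $\rho>0$, the \emph{change of unit}
\[
(\A,\ \V^a,\ R^a,\ E_0^a)\longmapsto(\rho\A,\ \V^a/\rho,\ \rho R^a,\ E_0^a/\rho)
\]
leaves $y$ unchanged.

\subsection{Identification from Intraday Covariances}
A portfolio that is never traded reveals nothing about its impact, so some nondegeneracy is needed. We use the condition
\begin{equation}\label{eq:N}
\Cov(\bmu_T)\ \text{ is invertible.}\tag{N}
\end{equation}
We call a game \emph{irreducible} if the matrices $\A^{1/2}\chi(\omega)\A^{1/2}$, $\omega>0$, have no common invariant subspace other than $\{0\}$ and $\R^d$.

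\begin{theorem}\label{thm:main}
Consider two markets, the first of which satisfies \eqref{eq:N}. Suppose that $C_{[s,t]}=\tilde C_{[s,t]}$ for all windows $[s,t]$ contained in some nonempty open interval $\mathcal I\subset(0,T)$. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\tilde\Sigma=\Sigma$, $\tilde\A\tilde\chi=\A\chi$ and $\tilde\Rc=\Rc$.
\item If the first game is irreducible, then $\tilde\A=\rho\A$ and $\tilde\chi=\chi/\rho$ for some $\rho>0$.
\item If both games are standard and $m(\gamma>0)>0$, then there is $\rho>0$ such that
\[
\tilde\A=\rho\A,\qquad\tilde\V=\V/\rho,\qquad\tilde\Gamma=\Gamma/\rho^2,
\]
and the distribution of $\tilde\gamma$ is that of $\rho\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
By linearity we may assume that the order profiles are centered.

\emph{Step 1: one portfolio at a time.} For $u\in\R^d$, let $k_u(\tau,\sigma)=\E[(u\cdot y(\tau))(u\cdot y(\sigma))]$. This function is symmetric and continuous on $[0,T)^2$, and
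\[
u\cdot C_{[s,t]}u=(t-s)\,u\cdot\Sigma u+\iint_{[T-t,T-s]^2}k_u .
\]
Dividing by $t-s$ and letting $t\downarrow s$ gives $\Sigma=\tilde\Sigma$. Applying $\partial_s\partial_t$ gives $k_u=\tilde k_u$ on a nonempty open subset of $(0,T)^2$.

By \eqref{eq:laplace}, $k_u$ is the Laplace transform of the finite signed measure
\[
\Pi_u=\E\big[(u\cdot\nu)\otimes(u\cdot\nu)\big]
\]
on $\R^2$. The transform converges absolutely on $[0,T)^2$, so it is holomorphic when both real parts lie in $(0,T)$. Analytic continuation and the uniqueness of Fourier transforms give $\Pi_u=\tilde\Pi_u$. In particular $k_u=\tilde k_u$ on $[0,T)^2$.

\emph{Step 2: finding the eigenportfolios.} For $\beta\in\R$, the numbers
\[
\E(u\cdot\zeta_\omega)^2\qquad\text{and}\qquad\E(u\cdot\xi_\omega-\beta\,u\cdot\zeta_\omega)^2
\]
are integrals of fixed bounded functions against $\Pi_u$. They are therefore the same in both markets. The first one shows that $Z_\omega=\Cov(\zeta_\omega)$ is common to both. As $\omega\to\infty$, $\zeta_\omega$ tends to $y(0)=\A\bmu_T$ in mean square. By \eqref{eq:N}, $Z_\omega$ is positive definite for large $\omega$.

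Fix such an $\omega$ and put $F=\chi(\omega)\A$. By \eqref{eq:reflection},
\[
\E(u\cdot\xi_\omega-\beta\,u\cdot\zeta_\omega)^2=(Fu-\beta u)\cdot Z_\omega(Fu-\beta u),
\]
and the same holds with $\tilde F=\tilde\chi(\omega)\tilde\A$. Hence $Fu=\beta u$ if and only if $\tilde Fu=\beta u$. The matrix $F$ is a product of two positive definite matrices, so it has a basis of real eigenvectors. Thus $F=\tilde F$. By transposition and analyticity, $\A\chi=\tilde\A\tilde\chi$ on $(0,\infty)$. Together with \eqref{eq:response}, this proves (i).

\emph{Step 3: irreducible games.} The matrix $\Xi=\A^{1/2}\tilde\A^{-1}\A^{1/2}$ is symmetric. By (i), its product with $\A^{1/2}\chi(\omega)\A^{1/2}$ equals $\A^{1/2}\tilde\chi(\omega)\A^{1/2}$, which is symmetric too. So the two factors commute, and every eigenspace of $\Xi$ is a common invariant subspace. Irreducibility forces $\Xi$ to be scalar, which proves (ii).

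\emph{Step 4: standard games.} Here \eqref{eq:chi} reads
\begin{equation}\label{eq:chistd}
\omega^2\A\chi(\omega)=2\A\V\,\varphi(Q/\omega^2),\qquad\varphi(z)=\int\frac{\dd m}{1+\gamma z},\qquad Q=2\Sigma\V .
\end{equation}
Letting $\omega\to\infty$ gives $\A\V=\tilde\A\tilde\V$. It follows that $\varphi(zQ)=\tilde\varphi(z\tilde Q)$ for all $z>0$. The function $\varphi$ is strictly decreasing. So $\tilde\varphi$ is not constant, and it is strictly decreasing as well.

The matrices $Q$ and $\tilde Q$ are diagonalizable with positive eigenvalues, so they have the same eigenspaces. If $\beta$ and $\tilde\beta$ are their eigenvalues on one of these spaces, then $\tilde\varphi(z)=\varphi(z\beta/\tilde\beta)$ for all $z>0$. By strict monotonicity, $\rho=\beta/\tilde\beta$ does not depend on the eigenspace. Hence $\tilde Q=Q/\rho$, $\tilde\V=\V/\rho$ and $\tilde\A=\rho\A$.

The identity $\tilde\varphi(z)=\varphi(\rho z)$ and the uniqueness of Stieltjes transforms identify the distribution of $\tilde\gamma$. Finally, $u\cdot\A\Gamma\A u=\iint_{[0,T]^2}k_u$, which gives $\tilde\Gamma=\Gamma/\rho^2$.
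\end{proof}

\begin{remark}
Let us comment on the scope of the theorem.
\begin{itemize}
\item For bounded $K$, the map $\bb\mapsto y(0)=\A J^*w$ is onto. So \eqref{eq:N} holds whenever the covariance operator of $\bb$ is injective. For identical investors, \eqref{eq:N} says exactly that $\Gamma$ is invertible.
\item The model only has to describe a final stretch $[T_1,T]$ of the day that meets $\mathcal I$. The positions at time $T_1$ then play the role of the orders, however they were acquired.
\item Under the hypotheses of (iii), a market without cross-impact cannot be imitated by a market with cross-impact, whatever the correlations between the orders.
\end{itemize}
\end{remark}

\subsection{Finite Terminal Penalties}\label{sec:soft}
In this subsection the games are standard and $\gamma$ is bounded. As in \cite{LM}, the constraint in \eqref{eq:cost} is replaced by a cost ${\bf q}_T\cdot{\bf A}^a{\bf q}_T$. We assume that ${\bf A}^a$ is symmetric and bounded in $a$, with $4{\bf A}^a\ge\A$. A change of unit multiplies it by $\rho$. The condition $x(0)=0$ becomes
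\[
x'(0)=\mathsf Dx(0),\qquad\mathsf D^a=2(2\V)^{1/2}{\bf A}^a(2\V)^{1/2}.
\]
The test functions in \eqref{eq:weak} are now free at $0$, and the quadratic form gains the term
\[
\langle\mathsf D\phi(0),\phi(0)\rangle-\tfrac12J^*\phi(0)\cdot\A J^*\phi(0).
\]
This is nonnegative by Jensen's inequality. So the equilibrium is again unique and depends boundedly on $\bb$.

\begin{theorem}\label{thm:soft}
Consider two such markets. Suppose that in each of them the penalty ${\bf A}$ does not depend on the type, and that
\begin{equation}\label{eq:sep}
\lambda_{\min}(2{\bf A}\V)>\lambda_{\max}(\A\V).
\end{equation}
Suppose that $(y_0,y_1,y_3)$ has a nonsingular covariance in the first market. If $\Cov({\bf S}_t-{\bf S}_s,{\bf S}_{t'}-{\bf S}_{s'})$ is the same in both markets for all pairs of windows in a nonempty open interval, then $\Sigma$, $\A$, $\V$, ${\bf A}$ and the distribution of $\gamma$ are the same, up to a change of unit.
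\end{theorem}

\begin{proof}
Center the order profiles. As in Step 1 above, the data determine $\Sigma$ and the entire function $\Cov(y(\tau),y(\sigma))$. Hence a linear relation between the $y_k$ holds almost surely in one market if and only if it holds in the other.

Write $K=\gamma K_0$, $B_j=\A(2\V)^{1/2}K_0^j$ and $\epsilon_j=\int\gamma^jx^a(0)\dd m$. Lemma \ref{lem:volterra} gives $g_{2j-1}=B_j\epsilon_j$ and $g_{2j}=B_j\mathsf D\epsilon_j$. Therefore
\begin{equation}\label{eq:softrel}
g_{2j}=D_j\,g_{2j-1},\qquad D_j=B_j\mathsf DB_j^{-1},\qquad j\ge1 .
\end{equation}
By \eqref{eq:taylor}, the cases $j=1$ and $j=2$ read
\begin{align}
y_2&=(\kappa_0+D_1)y_1-D_1\kappa_0y_0,\label{eq:rel1}\\
y_4&=(\kappa_0+D_2)y_3-D_2\kappa_0y_2+\kappa_1y_1-D_2\kappa_1y_0 .\label{eq:rel2}
\end{align}
Since $(y_0,y_1)$ is nondegenerate, \eqref{eq:rel1} shows that the matrix polynomial $(z-D_1)(z-\kappa_0)$ is the same in both markets. The matrix $D_1$ has the eigenvalues of $4{\bf A}\V$. By \eqref{eq:sep}, the $d$ smallest roots of the determinant of this polynomial are the eigenvalues of $\kappa_0$, and also those of $\tilde\kappa_0$. So $D_1$ and $\tilde\kappa_0$ have disjoint spectra.

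Put $\Delta=\tilde\kappa_0-\kappa_0=D_1-\tilde D_1$. The equality $D_1\kappa_0=\tilde D_1\tilde\kappa_0$ becomes $D_1\Delta=\Delta\tilde\kappa_0$. This Sylvester equation forces $\Delta=0$.

Now subtract the two versions of \eqref{eq:rel2} and eliminate $y_2$ by \eqref{eq:rel1}. The coefficient of $y_3$ gives $D_2=\tilde D_2$. The coefficient of $y_1$ then gives $\kappa_1=\tilde\kappa_1$. We have $m_1>0$, since otherwise $y_1-\kappa_0y_0=g_1=0$. Hence $\tilde m_1>0$, and we may choose the units so that $m_1=\tilde m_1=1$. By \eqref{eq:kappa}, the matrices $Q$, $\V$ and $\A$ agree. Then so do $B_j$, $\mathsf D$, ${\bf A}$ and all the $D_j$.

Finally, suppose that $\kappa_i=\tilde\kappa_i$ for $i<j$. Subtracting the two versions of \eqref{eq:softrel} at rank $j+1$ gives
\[
(\kappa_j-\tilde\kappa_j)y_1=D_{j+1}(\kappa_j-\tilde\kappa_j)y_0 ,
\]
so $\kappa_j=\tilde\kappa_j$. By induction all the moments $m_j$ agree, and they determine a distribution with bounded support.
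\end{proof}

The proof shows that $(y_0,y_1,y_3)$ is an invertible linear image of $(\epsilon_0,\epsilon_1,\epsilon_2)$. The nondegeneracy hypothesis thus holds if the distribution of $\gamma$ has at least three points in its support and the covariance operator of $\bb$ is injective. It fails for identical investors. The next result shows that the penalty really has to be common.

\begin{proposition}\label{prop:counter}
Let $d=1$, $\Sigma=2\V=1$ and $0<A_1<A_2$. There is a crowd with bounded risk aversions and penalties in $\{A_1,A_2\}$ with the following property. For every $\A=\alpha\in(0,2A_1)$, one can choose a Gaussian order profile so that $(y_0,y_1,y_3)$ is nondegenerate and the law of the price does not depend on $\alpha$.
\end{proposition}

\begin{proof}
Let $\sigma_0$ be the semicircle law on $[-2,2]$. Let $\gamma$ be distributed as $\lambda^2$ under $\sigma_0$, and choose the penalty by an independent fair coin. The monic orthogonal polynomials $\pi_k$ of $\sigma_0$ are rescaled Chebyshev polynomials of the second kind. They satisfy the classical identity
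\[
\int\frac{\pi_k(\lambda)}{z-\lambda}\dd\sigma_0=\Big(\int\frac{\dd\sigma_0}{z-\lambda}\Big)^{k+1},\qquad z>2 .
\]
So the functions $\phi_k(\tau)=\int e^{\tau\lambda}\pi_k\dd\sigma_0$ satisfy $\phi_0*\phi_k=\phi_{k+1}$ and $\phi_k(\tau)=\tau^k/k!+O(\tau^{k+1})$. Moreover $\kappa=\alpha\phi_0$.

Let $y=\sum_{k=0}^3Z_k\phi_k$, with independent standard Gaussian $Z_k$. Define polynomials $p_1,p_2$ by
\[
\sum_{k=0}^3Z_k\big(\pi_k/\alpha-\pi_{k+1}\big)(\lambda)=p_1(\lambda^2)+\lambda p_2(\lambda^2).
\]
Then
\[
y-\kappa*y=\alpha\int\big(\cosh(\tau\sqrt\gamma)\,p_1(\gamma)+\sqrt\gamma\sinh(\tau\sqrt\gamma)\,p_2(\gamma)\big)\dd m .
\]
For each $\gamma$, solve $\frac12(x_1+x_2)=p_2(\gamma)$ and $A_1x_1+A_2x_2=p_1(\gamma)$. Give the type $(\gamma,A_i)$ the Cauchy data $x(0)=x_i$ and $x'(0)=2A_ix_i$, and put $\bb=x(T)$. By Lemma \ref{lem:volterra}, the equilibrium drift is $y$, which does not involve $\alpha$. The expansion of $\phi_k$ shows that $(y_0,\dots,y_3)$ is nondegenerate.
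\end{proof}

Since $\A\V$ is invariant under changes of unit, these markets are all different.

\subsection{Calibration on Binned Data}
We return to standard games with a deadline. The data now consist of the increments ${\bf S}_{kT/M}-{\bf S}_0$, $1\le k\le M$, on $N$ independent days. Without a bound on the orders, a good fit of the intraday curves says nothing about the game.

\begin{proposition}\label{prop:any}
Fix a standard game in which the distribution of $\gamma$ has a bounded infinite support. For any matrices $C_1,\dots,C_M\ge(T/M)\Sigma$, there is a Gaussian order profile such that $C_k$ is the perceived covariance on the $k$-th bin, for every $k$.
\end{proposition}

\begin{proof}
Suppose that $\psi\in L^2(0,T;\R^d)$ is orthogonal to the function $g$ of Lemma \ref{lem:volterra} for every $w=x'(0)$. With $K=\gamma K_0$, the entire function
\[
\gamma\longmapsto\int_0^T\cosh(\tau\sqrt{\gamma K_0})(2\V)^{1/2}\A\psi(\tau)\dd\tau
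\]
vanishes on the support of the distribution of $\gamma$, hence everywhere. So all the even moments of $\psi$ vanish, and $\psi=0$. The functions $g$ are thus dense in $L^2$, and by \eqref{eq:volterra} so are the drifts $y$. Consequently the linear map from $\bb$ to the $M$ bin integrals of $y$ is onto $\R^{Md}$. Apply a linear right inverse of this map to independent Gaussian vectors with covariances $C_k-(T/M)\Sigma$.
\end{proof}

We therefore fix $L$ and consider the class $\mathcal M_L$ of standard markets with $\mathcal D=[0,L]$ and $\gamma^a=a$ such that
\[
m_1=1,\qquad L^{-1}I\le\Sigma,\ \A,\ 2\V\le LI,\qquad\E\|\bb\|^4\le L,\qquad\Cov(y_0)\ge L^{-1}I .
\]
The condition $m_1=1$ fixes the unit. We use three losses:
\[
\ell_1=|\tilde\Sigma-\Sigma|+|\tilde\A-\A|+|\tilde\V-\V|,\qquad\ell_2=\|\tilde\Rc-\Rc\|_{L^2\to L^2},\qquad\ell_3=W_1(\tilde m,m),
\]
where $W_1$ is the Wasserstein distance. Let $\mathfrak R_i$ be the infimum over all estimators of the supremum over $\mathcal M_L$ of $\E\,\ell_i$. Below, $c$ and $C$ are positive constants that depend only on $d,T,L$ and may change from line to line.

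\begin{theorem}\label{thm:minimax}
Let $L\ge L_0(d,T)$ and $n=\min\{M,\log N/\log\log N\}$. For all large enough $M$ and $N$,
\begin{gather*}
c\,\big(N^{-1/2}+M^{-CM}\big)\le\mathfrak R_1\le N^{-1/2+C/\log\log N}+M^{-cM},\\
e^{-Cn}\le\mathfrak R_2\le e^{-cn},\qquad\qquad c/n\le\mathfrak R_3\le C/n .
\end{gather*}
A single estimator attains the three upper bounds.
\end{theorem}

We use two classical facts about polynomials on a fixed compact interval \cite{DL}. First, by Jackson's theorem, a function with Lipschitz constant $B$ is within $CB/k$ of a polynomial of degree at most $k$. Second, a polynomial of degree at most $k$ that is bounded by $1$ has coefficients bounded by $C^{k+1}$.

The upper bounds come from a stability estimate. For an integer $8\le p\le M/2$, let $h=\lfloor M/2p\rfloor T/M$, so that $T/4\le ph\le T/2$. The \emph{summary} of a market is the list of the $p^2+1$ observable matrices
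\[
C_{[0,T]}\qquad\text{and}\qquad\Cov({\bf S}_{kh}-{\bf S}_0,\ {\bf S}_T-{\bf S}_{T-lh}),\quad1\le k,l\le p .
\]

\begin{lemma}\label{lem:stability}
Suppose that the summaries of two markets of $\mathcal M_L$ differ by at most $\varepsilon$, and put $\eta=\varepsilon+p^{-p}$. Then
\[
\ell_1\le C^p\eta,\qquad\ell_2\le Ce^{-cp}+C^pp^{p/2}\eta,\qquad\ell_3\le C/p+C^pp^{p/2}\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: extrapolation.} By Lemma \ref{lem:volterra},
\[
\Phi(\tau,\sigma)=\Cov\Big(\int_\tau^Ty,\int_0^\sigma y\Big)
\]
extends to an entire function bounded by $Ce^{C(|\tau|+|\sigma|)}$. The Brownian increments on disjoint windows are independent. So the summary consists of $T\Sigma+\Phi(0,T)$ and the values $\Phi(T-kh,lh)$.

Let $\phi$ be entire, with $|\phi(z)|\le Ce^{C|z|}$. Suppose that $|\phi|\le\varepsilon$ at $p$ points of $[0,T]$ with spacing $h$. On the disc $|z|\le T+1$, the Lagrange interpolant of $\phi$ is at most
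\[
\varepsilon\sum_{i=0}^{p-1}\frac{(2T+1)^{p-1}}{h^{p-1}\,i!\,(p-1-i)!}\le C^p\varepsilon .
\]
Hermite's integral formula on the circle of radius $p+2T+2$ bounds the interpolation error on this disc by $C^pp^{-p}$. We apply this to $\Phi-\tilde\Phi$, first in $\tau$ and then in $\sigma$. This gives $|\Phi-\tilde\Phi|\le C^p\eta$ for $|\tau|,|\sigma|\le T+1$.

In particular $|\Sigma-\tilde\Sigma|\le C^p\eta$. Since $U_k=-\partial_\tau^{k+1}\partial_\sigma\Phi(0,0)$, Cauchy's estimates give $|U_k-\tilde U_k|\le(k+1)!\,C^p\eta$.

\emph{Step 2: matrices and moments.} In both markets $|U_k|+|\kappa_k|\le C^{k+1}$ and $|U_0^{-1}|\le L$. Let $\delta_j=|\kappa_j-\tilde\kappa_j|$. Subtracting the two versions of \eqref{eq:recursion} gives, for some constant $C_1\ge1$,
\[
\delta_j\le C_1^{j+1}(2j+2)!\,C^p\eta+\sum_{i<j}C_1^{j-i}\delta_i .
\]
By induction, $\delta_j\le(2C_1)^{j+1}(2j+2)!\,C^p\eta$.

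By \eqref{eq:kappa}, $Q=\kappa_0^{-1}\kappa_1$, $2\V=\Sigma^{-1}Q$ and $\A=\kappa_0(2\V)^{-1}$. This proves the bound on $\ell_1$. Put $k=\lfloor p/4\rfloor-1$, so that $(2k+2)!\le p^{p/2}$. Since $m_jI=Q^{-j}\kappa_0^{-1}\kappa_j$, we also have
\[
|m_j-\tilde m_j|\le C^pp^{p/2}\eta,\qquad j\le k .
\]

\emph{Step 3: the distribution and the response.} Let $\phi$ be continuous on $[0,L]$, with $|\phi|\le C$. Let $e_k(\phi)$ be its uniform distance to the polynomials of degree at most $k$. Step 2 and the bound on coefficients give
\begin{equation}\label{eq:test}
\Big|\int\phi\dd(m-\tilde m)\Big|\le2e_k(\phi)+C^pp^{p/2}\eta .
\end{equation}
Taking the supremum over $1$-Lipschitz functions with $\phi(0)=0$ proves the bound on $\ell_3$.

The operators $\Rc$ and $\Rc^{-1}$ are uniformly bounded on $\mathcal M_L$, by Proposition \ref{prop:wp} and \eqref{eq:response}. The functions $s_l'/\omega_l$ are orthonormal. So \eqref{eq:response} gives, up to constant factors,
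\begin{equation}\label{eq:l2}
\ell_2\asymp\sup_{l\ge1}\ \omega_l\,\big|\A\chi(\omega_l)-\tilde\A\tilde\chi(\omega_l)\big| .
\end{equation}
By \eqref{eq:chistd}, $\omega\A\chi(\omega)=\kappa_0\int\omega(\omega^2+\gamma Q)^{-1}\dd m$. Replacing $(\kappa_0,Q)$ by $(\tilde\kappa_0,\tilde Q)$ changes this by at most $C^p\eta$, uniformly in $\omega\ge\omega_1$.

To replace $m$ by $\tilde m$, diagonalize $\tilde Q$ in a basis with bounded condition number. For each eigenvalue $\beta$, apply \eqref{eq:test} to $\phi(\gamma)=\omega/(\omega^2+\gamma\beta)$. The Taylor series of $\phi$ at $\gamma=L$ is geometric on $[0,L]$, with ratio at most $L\beta/(\omega_1^2+L\beta)\le1-c$. Hence $e_k(\phi)\le Ce^{-cp}$, which proves the bound on $\ell_2$.
\end{proof}

For the lower bounds we use a reference game. It has $\Sigma=\A=2\V=I$, and $m=m^0$ is the law of $1+\cos\theta$, with $\theta$ uniform on $[0,\pi]$. Its kernel $\kappa$ is scalar. For a scalar function $v\in L^2(m^0)$, let $\mathcal Tv$ be the solution of
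\[
y-\kappa*y=\int\cosh(\tau\sqrt\gamma)\,v(\gamma)\dd m^0 .
\]
The next lemma is a quantitative form of Proposition \ref{prop:any}.

\begin{lemma}\label{lem:hide}
Let $M\ge2$. For every $z\in\R^M$, there is $v$ with $\|v\|\le M^{CM}\max_l|z_l|$ such that the average of $\mathcal Tv$ on the $l$-th bin is $z_l$, for every $l$.
\end{lemma}

\begin{proof}
Assume that $\max_l|z_l|\le1$, and fix a small constant $\varepsilon_0$. Let $u$ be the function that is a tent of height $2z_l$ on the $l$-th bin. The even extension of $g=u-\kappa*u$ to $[-T,T]$ is bounded by $C$ and has Lipschitz constant at most $CM$. So there is an even polynomial $\sum_{j\le k}a_j\tau^{2j}$ within $\varepsilon_0$ of $g$, with $k\le CM$ and $|a_j|\le C^k$. We may take $k$ larger than any given constant.

Let $v$ be the polynomial of degree at most $2k$ such that
\[
\int\gamma^jv\dd m^0=(2j)!\,a_j\quad(j\le k),\qquad\int\gamma^jv\dd m^0=0\quad(k<j\le2k).
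\]
The orthonormal polynomials of $m^0$ of degree at most $2k$ are shifted Chebyshev polynomials, and their coefficients are bounded by $C^k$. Expanding $v$ in this basis gives $\|v\|\le C^k(2k)!\le M^{CM}$. Moreover, for large $k$,
\[
\Big|\int\cosh(\tau\sqrt\gamma)v\dd m^0-\sum_{j\le k}a_j\tau^{2j}\Big|\le\|v\|\sum_{j>2k}\frac{(2T^2)^j}{(2j)!}\le\frac{C^k(2k)!}{(4k)!}\le\varepsilon_0 .
\]
By Gr\"onwall's lemma, $\|\mathcal Tv-u\|_\infty\le1/2$ if $\varepsilon_0$ is small enough. The bin averages of $\mathcal Tv$ are therefore within $1/2$ of $z$. Repeating the construction on the residual and summing the geometric series gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\emph{Upper bounds.} Let $p_N$ be the largest integer with $p_N^{p_N}\le\sqrt N$, and let $p=\min\{\lfloor M/2\rfloor,p_N\}$. Then $p\asymp n$. Estimate the summary by sample covariances. By the fourth moment bound, the largest of the $p^2+1$ errors has expectation at most $CpN^{-1/2}$.

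Fix a sequence of markets of $\mathcal M_L$ whose summaries are dense among those of the class. Our estimator is the first of them that fits the sample summary to within $N^{-1/2}$ of the best possible fit, in the maximum norm. Lemma \ref{lem:stability} applies to this market and the true one, with
\[
\E\,\eta\le CpN^{-1/2}+p^{-p}\le Cp\cdot p^{-p}.
\]
This gives the upper bounds on $\mathfrak R_2$ and $\mathfrak R_3$, and also $\mathfrak R_1\le C^pp^{-p}$. If $p=p_N$, then $p^{-p}\le e(p+1)N^{-1/2}$ and $C^p\le N^{C/\log\log N}$. Otherwise $C^pp^{-p}\le M^{-cM}$.

\emph{Lower bounds.} We use Le Cam's two-point bound \cite{Ts}. If the data of two markets are within $1/2$ in total variation, then $\mathfrak R_i$ is at least a quarter of the loss $\ell_i$ between them. We compare the reference game with two alternatives:
\begin{enumerate}[label=(\alph*)]
\item the same game with $\tilde\A=(1+\varepsilon)I$, where $0<\varepsilon\le1$;
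\item the same game with $\tilde m=(1+\cos k\theta)\,m^0$, where $k\ge2$.
\end{enumerate}
In (b), the moments of order less than $k$ are unchanged, so $\tilde m_1=1$. Let $\Delta=\sup_{[0,T]}|\kappa-\tilde\kappa|$. We claim that, for a large constant $C_0$, the condition
\begin{equation}\label{eq:threshold}
\Delta\le\Delta_*:=\max\{N^{-1/2}/C_0,\ M^{-C_0M}\}
\end{equation}
allows us to choose the orders so that both markets lie in $\mathcal M_L$ and their data are within $1/2$ in total variation.

Let $Z$ be a standard Gaussian vector of $\R^d$. Take $\tilde w=Z$ for all types in the alternative game. Take $w=(1+v(\gamma))Z$ in the reference game, with $\|v\|\le1/2$. Then $\|\bb\|+\|\tilde\bb\|\le C|Z|$, with $C$ depending only on $T$, and both closing drifts have covariance at least $I/4$. So both markets lie in $\mathcal M_L$ when $L\ge L_0(d,T)$. The drifts are $\tilde\psi Z$ and $(\psi+\mathcal Tv)Z$, where
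\[
\psi=\kappa+\kappa*\psi,\qquad\tilde\psi=\tilde\kappa+\tilde\kappa*\tilde\psi .
\]
Gr\"onwall's lemma gives $\|\psi-\tilde\psi\|_\infty\le C\Delta$.

If $\Delta\le N^{-1/2}/C_0$, take $v=0$. Conditioning on $Z$ and using the Cameron--Martin formula, we bound the relative entropy of the data by $\frac{Nd}2\int_0^T|\psi-\tilde\psi|^2\le\frac12$. Pinsker's inequality gives the claim. If $\Delta\le M^{-C_0M}$, Lemma \ref{lem:hide} provides $v$ with $\|v\|\le1/2$ such that $\mathcal Tv$ and $\tilde\psi-\psi$ have the same bin averages. The two data sets then have the same law, and the claim is proved.

In case (a), $\Delta\le C\varepsilon$ and $\ell_1\ge\varepsilon$. The choice $\varepsilon=c\Delta_*$ gives the lower bound on $\mathfrak R_1$.

In case (b), $\Delta\le\sum_{j\ge k}(2T^2)^j/(2j)!\le C^k/(2k)!$. So \eqref{eq:threshold} holds for $k=\lceil Cn\rceil$, with $C$ large. Integrating the difference of the distribution functions gives
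\[
\ell_3=\int_0^\pi\frac{|\sin k\theta|}{\pi k}\,\sin\theta\dd\theta\ge\frac ck .
\]
Finally, let $\cosh\beta_0=1+\omega_1^2$. By \eqref{eq:l2},
\[
\ell_2\ge c\,\Big|\frac1\pi\int_0^\pi\frac{\cos k\theta}{\cosh\beta_0+\cos\theta}\dd\theta\Big|=\frac{c\,e^{-k\beta_0}}{\sinh\beta_0}.
\]
These are the lower bounds on $\mathfrak R_3$ and $\mathfrak R_2$.
\end{proof}

\begin{remark}
The estimator tolerates large finite penalties, even when they depend on the type. Take a market of $\mathcal M_L$ and replace its deadline by penalties ${\bf A}^a\ge\Lambda I$. The proof of Proposition \ref{prop:wp}, with both boundary values prescribed, gives $\|x'(0)\|\le C(\|\bb\|+\|x(0)\|)$. Since $x(0)=\mathsf D^{-1}x'(0)$, we get $\|x(0)\|\le C\|\bb\|/\Lambda$ for large $\Lambda$. So the drift moves by at most $C\|\bb\|/\Lambda$ in $L^2$, and the summary by at most $C/\Lambda$. The upper bounds therefore still hold for $\Sigma$, $\A$, $\V$, $m$ and the response operator of the deadline game, with $N$ replaced by $\min\{N,\Lambda^2\}$ both in the bounds and in the choice of $p$.
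\end{remark}

The bounds on $\mathfrak R_1$ leave a factor $N^{o(1)}$ and the constant in the exponent of $M$ undetermined. We have also not tracked how the constants depend on $d$ and $L$. The ordering of the three problems is nevertheless clear. Once $M\ge\log N$, the matrices are recovered almost as fast as in a parametric model, although the crowd and its orders are unknown. The crowd itself is identified, but no method learns it faster than $\log\log N/\log N$ uniformly over the class.

\end{document}
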